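\documentclass[letterpaper,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

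\allowdisplaybreaks

\title{Koopman-Invariant Subspaces of Polynomial Dictionaries: How Much
  Can Symmetric Subspace Decomposition Retain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This paper determines how large the Koopman-invariant part of a
  polynomial dictionary can be for a nonlinear system. We consider all
  monomials of degree at most $d$ in $n\geq 2$ variables, a continuous
  map on a full-dimensional state space whose Koopman operator is
  injective on their span, and exact, sufficiently rich data. For maps
  whose first $j$ iterates are not affine, we find the exact maximum
  number of functions that survive $j$ reductions of the Symmetric
  Subspace Decomposition (SSD) algorithm. For fixed $n$ and
  $d\to\infty$, this maximum is a fraction $(j+1)/(2j+1)$ of the
  dictionary. In the same limit, the maximal invariant subspace takes
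  up at most two thirds of the dictionary if the map is not affine,
  and at most one half if no iterate is affine. Both bounds are
  attained. For $d\geq 2$, we show that the extremal polynomial maps
  without affine iterates are exactly the triangular quadratic maps
  with one nonlinear equation. Finally, for polynomial maps and fixed
  $n$, we prove that the worst-case number of SSD iterations has order
  $d^{n-1}$, whereas the known bound has order $d^n$.
\end{abstract}

\section{Introduction}
The Koopman operator describes a nonlinear system through its linear
action on functions of the state. On a finite-dimensional invariant
subspace, this action is a matrix that predicts without error over any
horizon. In practice one looks for such subspaces inside the span of a
dictionary, and a common choice is the set of all monomials up to a
given degree. An affine system leaves this entire span invariant,
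while many nonlinear systems preserve only the constants. It is
natural to ask what lies in between. Can a mildly nonlinear system
preserve almost all of the dictionary? If not, which nonlinear systems
preserve the most? This paper answers these questions.

\textit{Literature Review:} The Koopman operator~\cite{BOK:31} is
commonly approximated by Extended Dynamic Mode Decomposition
(EDMD)~\cite{WKR:15}, which is exact when the dictionary spans an
invariant subspace. Haseli and Cort\'es~\cite{HC:22} introduced the
Symmetric Subspace Decomposition (SSD) algorithm, which finds the
maximal invariant subspace in the span of $N_d$ functions in at most
$N_d$ iterations. In their first example, a quadratic map of the
plane, SSD retains six of the ten monomials of degree at most three.
Later work prunes a dictionary to a prescribed
accuracy~\cite{HC:23,SC:26}, measures the failure of invariance by
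principal angles~\cite{CBLBC:26}, or detects invariant
subdictionaries in the EDMD matrix~\cite{HLCL:26}. These methods
compute subspaces for a given system. They do not say how large the
answer can be.

Systems with exact finite-dimensional polynomial models appear
in~\cite{BBPK:16} and are studied under the names
polyflows~\cite{JT:19} and locally finite maps~\cite{FM:07}. There are
also qualitative obstructions to exact linear models, coming from
multiple limit sets~\cite{LOS:25} or from control
inputs~\cite{HW:26}. We know of no earlier nontrivial bound on the
dimension of the invariant part of a polynomial dictionary for general
nonlinear systems. The closest work on the number of iterations is in
algebraic dynamics. Urech~\cite{CU:18} shows by linear dependence that
a polynomial map in $n$ variables whose iterates have unbounded degree
has $O(d^n)$ iterates of degree at most $d$. Cantat and
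Xie~\cite{CX:20} study birational maps by following a general
hyperplane through a decreasing chain similar to that of SSD. We use
both ideas. Our main counting device, repeated restriction to a
hyperplane, is Castelnuovo's classical method, see
e.g.~\cite{JH:81}.

\textit{Statement of Contributions:} We work with all monomials of
degree at most $d$ in $n\geq2$ variables and with continuous maps,
under the nondegeneracy and data assumptions of
Section~\ref{sec:problem}. Our first contribution is a closed formula
for the largest dimension that can remain after $j$ reductions of SSD
when none of the first $j$ iterates of the map is affine. The formula
is exact for all $n$, $d$, and $j$. To prove it, we show that a large
surviving subspace forces the map to be birational, and then cut the
subspace by hyperplanes taken in turn from the coordinate systems
defined by the iterates. As a consequence, the dimension of the
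maximal invariant subspace has a gap. It is either $N_d$ or at most
$(2/3+o(1))N_d$, and it is at most $(1/2+o(1))N_d$ if no iterate is
affine, where $n$ is fixed and $d\to\infty$.

Our second contribution identifies the extremal systems. The quadratic
example of~\cite{HC:22} attains the bound at every degree and every
iteration. Conversely, for $d\geq2$, a polynomial map without affine
iterates whose invariant subspace has the largest possible dimension
must have the same triangular form. Our last contribution shows that,
for fixed $n$, SSD stops after $O(N_d^{1-1/n})$ iterations on every
polynomial map and every transcendental map, and that a quadratic map
attains this order. This last result does not cover algebraic maps
that are not polynomial.

\section{Preliminaries}\label{sec:prelim}
This section\footnote{The symbols $\naturals$, $\naturals_0$, $\real$,
  and $\cplx$ stand for the positive integers, nonnegative integers,
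  real numbers, and complex numbers. The range of a matrix $A$ is
  $\range(A)$ and its pseudo-inverse is $A^\dagger$. We write
  $\cplx[x]$ and $\cplx(x)$ for the polynomials and rational functions
  in $x=(x_1,\dots,x_n)$, and $\Pc_d$ for the polynomials of degree at
  most $d$. By convention, $\deg 0=-\infty$ and $\Pc_d=\{0\}$ for
  $d<0$. Spans, dimensions, transcendence degrees, and automorphisms
  are over $\cplx$. For a multi-index $a$, we let $|a|=\sum_i a_i$ and
  $z^a=\prod_i z_i^{a_i}$. The $t$-fold composition of $T$ is $T^t$,
  and the iterates of $T$ are the maps $T^t$ with $t\in\naturals$.}
recalls the Koopman operator, the SSD algorithm, and some algebraic
notions.

\subsection{Koopman Operator}
Let $\Mc\subseteq\real^n$ and let $T:\Mc\to\Mc$ be continuous. The
Koopman operator of the system $x^+=T(x)$ acts on functions
$f:\Mc\to\cplx$ by $\Kc f=f\circ T$. It is linear, preserves products,
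and fixes the constants. A subspace $\Sc$ is \emph{Koopman invariant}
if $\Kc\Sc\subseteq\Sc$.

We call $T$ \emph{affine} (resp.\ \emph{polynomial}) if it agrees on
$\Mc$ with an affine (resp.\ polynomial) map. We call $T$
\emph{algebraic} if each component satisfies $R_i(x,T_i(x))=0$ on
$\Mc$ for some nonzero polynomial $R_i$, and \emph{transcendental}
otherwise.

\subsection{Symmetric Subspace Decomposition}
Let the rows of $X\in\real^{N\times n}$ be points of $\Mc$ and the
rows of $Y$ their images under $T$. Evaluating a dictionary $D$ of
$N_d$ real functions on these rows gives
$D(X),D(Y)\in\real^{N\times N_d}$. The EDMD matrix is
$K_f=D(X)^\dagger D(Y)$.

SSD~\cite[Algorithm~1]{HC:22} requires $D(X)$ and $D(Y)$ to have full
column rank, and starts from $A=D(X)$, $B=D(Y)$. Each iteration
computes a full column rank matrix $Z$ with
\begin{align}\label{eq:ssd-step}
  \range(AZ)=\range(A)\cap\range(B).
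\end{align}
The algorithm stops if $Z$ is square, or if the intersection is zero.
Otherwise it multiplies $A$, $B$, and the dictionary on the right by
$Z$ and repeats. We call this update a \emph{reduction}. The number of
iterations is the number of reductions plus one.

\subsection{Spaces of Rational Functions}
Let $U\subset\cplx(x)$ be a finite-dimensional subspace. We denote by
$\cplx(U)$ the field generated over $\cplx$ by the quotients $f/g$
with $f,g\in U$, $g\neq0$. If $1\in U$, this is the field generated by
$U$. We write
\begin{align*}
  U\preceq d \quad\text{if}\quad rU\subseteq\Pc_d
  \text{ for some } r\in\cplx(x)\setminus\{0\}.
\end{align*}
This relation is unaffected when $U$ is multiplied by a nonzero
rational function. For $d<0$ it means $U=\{0\}$. Given
$U\subseteq\Pc_d$ and a polynomial $\ell$ of degree one, we set
\begin{align*}
  (U:\ell)=\{g\in\cplx[x] \mid \ell g\in U\}\subseteq\Pc_{d-1}.
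\end{align*}
An automorphism $\sigma$ of $\cplx(x)$ can be written as
\begin{align}\label{eq:sigma}
  \sigma(x_i)=a_i/a_0,\quad i\in\{1,\dots,n\},
\end{align}
where the polynomials $a_0,\dots,a_n$ have no common factor. Its
degree is $\deg\sigma=\max_i\deg a_i\geq1$. The automorphisms of
degree one are the projective transformations. They form a group, so
$\deg\sigma\geq2$ implies $\deg\sigma^{-1}\geq2$.

\section{Problem Statement}\label{sec:problem}
Fix $n\geq2$ and $d\geq1$, and let $D$ consist of all monomials of
degree at most $d$. Then $\Span(D)=\Pc_d$ and $N_d=\binom{n+d}{n}$.
Our goals are to:
\begin{enumerate}
\item find the largest number of functions that SSD can retain for a
  nonlinear system, at each iteration and at termination;
\item identify the polynomial systems that retain the most;
\item find the worst-case number of iterations.
\end{enumerate}
The answers involve the number of monomials of degree at most $s$ in
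$n-1$ variables,
\begin{align*}
  m_s=\binom{s+n-1}{n-1}\;\text{ for } s\geq0,
  \qquad m_s=0\;\text{ for } s<0.
\end{align*}
Note that $N_d=\sum_{i\geq0}m_{d-i}$ and $m_d=\frac{n}{n+d}N_d$. We
rely on one assumption about the system and one about the data.

\begin{assumption}\longthmtitle{Nondegenerate System}\label{a:system}
  The interior of $\Mc$ is nonempty and dense in $\Mc$, and $\Kc$ is
  injective on $\Pc_d$.
\end{assumption}

The first part lets us identify a polynomial with its restriction to
$\Mc$. The second holds whenever $D(Y)$ has full column rank, which
SSD requires in any case.

\begin{assumption}\longthmtitle{Informative Data}\label{a:data}
  No nonzero function in $\Pc_d+\Kc\Pc_d$ vanishes on all the rows
  of~$X$.
\end{assumption}

The space $\Pc_d+\Kc\Pc_d$ is finite dimensional and consists of
continuous functions. Hence Assumption~\ref{a:data} holds for every
sufficiently long initial segment of a dense sequence of samples.
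Together, the two assumptions imply that $D(X)$ and $D(Y)$ have full
column rank.

\section{Sharp Bounds on the Dimension of the SSD
  Subspaces}\label{sec:bounds}
We begin by describing the SSD subspaces without reference to data.
For $j\in\naturals_0$, let
\begin{align*}
  \Vc_j(d)=\{f\in\Pc_d\mid \Kc^tf\in\Pc_d
  \text{ for all } t\in\{0,\dots,j\}\}.
\end{align*}
These spaces decrease with $j$ and contain the constants. Let
$\Vc_\infty(d)$ be their intersection, and let $J(d)$ be the least $j$
with $\Vc_j(d)=\Vc_{j+1}(d)$. We omit $d$ when it is clear.

\begin{lemma}\longthmtitle{Subspaces Computed by SSD}\label{l:chain}
  Suppose Assumption~\ref{a:system} holds. Then,
  \begin{enumerate}
  \item $\Vc_J=\Vc_\infty$ is the maximal Koopman-invariant subspace
    in $\Pc_d$;
  \item under Assumption~\ref{a:data}, SSD performs exactly $J$
    reductions. After $j\leq J$ of them, its dictionary has
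    $\dim\Vc_j$ elements and spans $\Kc^j\Vc_j$. Its output spans
    $\Vc_\infty$.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  (a) We have $\Vc_{j+1}=\{f\in\Pc_d\mid\Kc f\in\Vc_j\}$, so the chain
  is constant from its first repetition on. The space $\Vc_\infty$ is
  invariant and contains every invariant subspace of $\Pc_d$.

  (b) Let $\Sc_j$ be the span of the dictionary after $j$ reductions.
  Evaluation on $X$ is injective on $\Pc_d+\Kc\Pc_d$,
  so~\eqref{eq:ssd-step} computes $\Sc_j\cap\Kc\Sc_j$. Suppose
  $\Sc_j=\Kc^j\Vc_j$, which is true for $j=0$. An element of
  $\Kc\Sc_j$ is $\Kc^{j+1}f$ with $f\in\Vc_j$. If it lies in
  $\Sc_j\subseteq\Pc_d$, then $f\in\Vc_{j+1}$. Conversely,
  $f\in\Vc_{j+1}$ gives $\Kc f\in\Vc_j$ and $\Kc^{j+1}f\in\Sc_j$.
  Hence $\Sc_j\cap\Kc\Sc_j=\Kc^{j+1}\Vc_{j+1}$. By
  Assumption~\ref{a:system}, $\Kc^j$ is injective on $\Vc_j$. The
  algorithm therefore stops at $j=J$, and
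  $\Kc^J\Vc_\infty=\Vc_\infty$.
\end{IEEEproof}

From here on we state results for $\Vc_j$ and $J$. They apply to SSD
whenever the data are informative.

\subsection{Upper Bound}
For $j\in\naturals_0$, define
\begin{align}\label{eq:h}
  h_j(d)=\sum_{i\geq0}m_{d-2i+\lfloor i/(j+1)\rfloor},
  \quad h_\infty(d)=\sum_{i\geq0}m_{d-2i}.
\end{align}
Then $N_d=h_0(d)\geq h_1(d)\geq\cdots\geq h_\infty(d)$. The terms with
$i>j$ have index at most $d-2j-1$, so $h_j(d)=h_\infty(d)$ for
$j\geq d/2$. The next result contains the main counting argument.

\begin{proposition}\longthmtitle{Low Degree in Several Coordinate
    Systems}\label{p:count}
  Let $\sigma$ be an automorphism of $\cplx(x)$ with
  $\deg\sigma^t\geq2$ for $t\in\{1,\dots,j\}$. If
  $\sigma^t(U)\preceq d$ for all $t\in\{0,\dots,j\}$, then
  $\dim U\leq h_j(d)$.
\end{proposition}
\begin{IEEEproof}
  Let $\nu_{t,i}$ be the number of integers in $\{0,\dots,i-1\}$
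  congruent to $t$ modulo $j+1$, and let
  $d_i=d-2i+\lfloor i/(j+1)\rfloor$. Starting from $U_0=U$, we
  construct spaces $U_i$ such that
  \begin{subequations}
    \begin{align}
      \sigma^t(U_i)&\preceq d-2i+\nu_{t,i},
      \quad t\in\{0,\dots,j\}, \label{eq:peel-deg}\\
      \dim U_i&\leq m_{d_i}+\dim U_{i+1}. \label{eq:peel-dim}
    \end{align}
  \end{subequations}
  Suppose $U_i$ satisfies~\eqref{eq:peel-deg}, and let $s$ be the
  remainder of $i$ modulo $j+1$. Since
  $\nu_{s,i}=\lfloor i/(j+1)\rfloor$, there is a rational function
  $r\neq0$ with $W:=r\sigma^s(U_i)\subseteq\Pc_{d_i}$. For each $t$,
  \begin{align*}
    \sigma^{t-s}(W)=\sigma^{t-s}(r)\,\sigma^t(U_i)
    \preceq d-2i+\nu_{t,i}.
  \end{align*}
  Choose $\ell$ for which Lemma~\ref{l:drop} applies to $W$ and each
  of the $j+1$ automorphisms $\sigma^{t-s}$, and put
  $U_{i+1}=\sigma^{-s}(W:\ell)$. The degree bound falls by one for
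  $t=s$ and by at least two for $t\neq s$. This
  is~\eqref{eq:peel-deg} for $i+1$. Lemma~\ref{l:restrict}
  gives~\eqref{eq:peel-dim}. Finally, $d_i\leq d-i$, so $U_i=\{0\}$
  for $i>d$. Summing~\eqref{eq:peel-dim} over $i$ yields the claim.
\end{IEEEproof}

A continuous map need not define an automorphism of $\cplx(x)$. The
following result shows that it does when enough polynomials have
polynomial images. Let $\Ac$ be the algebra of all $f\in\cplx[x]$ with
$\Kc f\in\cplx[x]$.

\begin{lemma}\longthmtitle{Large Subspaces Force Algebraic
    Dynamics}\label{l:algebraic}
  Suppose Assumption~\ref{a:system} holds, and let $U\subseteq\Vc_1$
  be a subspace with $1\in U$.
  \begin{enumerate}
  \item If $\cplx(U)$ and $\cplx(\Kc U)$ have transcendence degree
    $n$, then $T$ is algebraic;
  \item If $\cplx(U)=\cplx(\Kc U)=\cplx(x)$, then the restriction of
    $\Kc$ to $\Ac$ extends to an automorphism of $\cplx(x)$.
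  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  We first show that, in both cases, $\Kc$ is injective on $\Ac$. Pick
  $g_1,\dots,g_n\in U$ whose images are algebraically independent. A
  nonzero $f\in\Ac$ satisfies a nontrivial polynomial relation
  $\sum_sf^sR_s(g_1,\dots,g_n)=0$. After dividing by a power of $f$,
  we can take $R_0\neq0$. Then $\Kc f=0$ would give
  $R_0(\Kc g_1,\dots,\Kc g_n)=0$, which is impossible.

  (a) Each $x_i$ is algebraic over $\cplx(U)$, so $\sum_sr_sx_i^s=0$
  for some $r_s\in\Ac$, not all zero. Composing with $T$ gives
  $\sum_s(\Kc r_s)T_i^s=0$ on $\Mc$. The polynomials $\Kc r_s$ are not
  all zero.

  (b) The field of fractions of $\Ac$ is $\cplx(x)$, so the injective
  homomorphism $\Kc$ extends to an endomorphism of this field. Its
  image contains $\cplx(\Kc U)=\cplx(x)$.
\end{IEEEproof}

We can now prove the main bound.

\begin{theorem}\longthmtitle{Dimension After $j$
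    Reductions}\label{t:upper}
  Suppose Assumption~\ref{a:system} holds and let $j\in\naturals$. If
  none of $T,T^2,\dots,T^j$ is affine, then
  \begin{align*}
    \dim\Vc_j(d)\leq h_j(d).
  \end{align*}
\end{theorem}
\begin{IEEEproof}
  Let $U=\Vc_j(d)$. The spaces $U$ and $\Kc U$ lie in $\Pc_d$ and have
  the same dimension. If $\cplx(U)$ or $\cplx(\Kc U)$ differs from
  $\cplx(x)$, then Lemma~\ref{l:subfield}(b) gives
  $\dim U\leq h_\infty(d)\leq h_j(d)$.

  Otherwise, let $\sigma$ be the automorphism from
  Lemma~\ref{l:algebraic}(b). For $f\in U$ we have $\Kc^tf\in\Ac$ when
  $t<j$, and hence
  \begin{align}\label{eq:agree}
    \sigma^t(f)=f\circ T^t \text{ on } \Mc,\quad t\in\{0,\dots,j\}.
  \end{align}
  In particular, $\sigma^t(U)\subseteq\Pc_d$. By
  Proposition~\ref{p:count}, it remains to exclude $\deg\sigma^t=1$
  for $t\in\{1,\dots,j\}$. Suppose this happens, and write
  $\sigma^t(x_i)=a_i/a_0$. Since $\sigma^t$ is injective,
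  $a_0,\dots,a_n$ form a basis of $\Pc_1$.

  Assume first that $a_0$ is not constant. Take $f\in U$ of degree
  $k\geq1$, and let $f_k$ be its homogeneous part of degree $k$. The
  polynomial $a_0^k\sigma^t(f)$ equals $f_k(a_1,\dots,a_n)$ plus a
  multiple of $a_0$. Since $\sigma^t(f)$ is a polynomial, $a_0$
  divides $f_k(a_1,\dots,a_n)$. The divisibility persists after
  homogenization, which turns $a_0,\dots,a_n$ into linear coordinates
  on $\cplx^{n+1}$. But a coordinate cannot divide a nonzero
  polynomial in the other coordinates.

  Therefore $a_0$ is constant and $\sigma^t(x_i)\in\Pc_1$. Write
  $x_i=p/q$ with $p,q$ in the algebra generated by $U$.
  Equation~\eqref{eq:agree} extends to this algebra, so
  \begin{align*}
    \sigma^t(q)\,(x_i\circ T^t)=\sigma^t(p)=\sigma^t(q)\,\sigma^t(x_i)
    \text{ on } \Mc.
  \end{align*}
  The polynomial $\sigma^t(q)$ is nonzero, so it is nonvanishing on a
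  dense subset of $\Mc$. By continuity, $x_i\circ T^t=\sigma^t(x_i)$
  on $\Mc$ for every $i$. Thus $T^t$ is affine, contrary to the
  hypothesis.
\end{IEEEproof}

\subsection{Sharpness and Consequences}
Write $x=(z,x_n)$ with $z\in\real^{n-1}$. We call a map of $\real^n$
an \emph{elementary quadratic polyflow} if it has the form
\begin{align}\label{eq:polyflow}
  T(z,x_n)=\big(Fz+b,\;\lambda x_n+q(z)\big),
\end{align}
with $F$ invertible, $\lambda\neq0$, and $\deg q\leq2$. These maps
form a group under composition and satisfy
Assumption~\ref{a:system}. The map $(z,x_n+x_1^2)$ is an instance with
no affine iterate.

\begin{theorem}\longthmtitle{One System Attains All the
    Bounds}\label{t:sharp}
  For every map~\eqref{eq:polyflow}, every $d$, and every
  $j\in\naturals\cup\{\infty\}$, one has $\dim\Vc_j(d)\geq h_j(d)$. If
  the map has no affine iterate, equality holds for all $d$ and $j$.
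\end{theorem}
\begin{IEEEproof}
  Let $j$ be finite and define
  \begin{align*}
    \pi=\prod_{s=0}^{j}x_n\circ T^{-s}.
  \end{align*}
  For $t\in\{0,\dots,j\}$, one factor of $\pi\circ T^t$ is $x_n$ and
  the others have degree at most two. Hence
  $\deg(\pi\circ T^t)\leq2j+1$. Given $i\in\naturals_0$, write
  $i=(j+1)c+k$ with $0\leq k\leq j$ and set $w_i=\pi^cx_n^k$. Then
  \begin{align*}
    \deg(w_i\circ T^t)\leq(2j+1)c+2k=2i-\lfloor i/(j+1)\rfloor.
  \end{align*}
  Since $z\circ T^t$ is affine, $z^aw_i\in\Vc_j(d)$ whenever
  $|a|\leq d-2i+\lfloor i/(j+1)\rfloor$. There are $h_j(d)$ such
  functions. They are linearly independent because $w_i$ has degree
  exactly $i$ in $x_n$. Theorem~\ref{t:upper} gives the equality, and
  the case $j=\infty$ follows by taking $j$ large.
\end{IEEEproof}

\begin{corollary}\longthmtitle{Largest Possible Koopman-Invariant
    Subspace}\label{c:gap}
  Suppose Assumption~\ref{a:system} holds.
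  \begin{enumerate}
  \item If $T$ is not affine, $\dim\Vc_\infty(d)\leq h_1(d)$;
  \item If none of $T,\dots,T^{\lceil d/2\rceil}$ is affine,
    $\dim\Vc_\infty(d)\leq h_\infty(d)$;
  \item If $T$ is transcendental,
    $\dim\Vc_\infty(d)\leq\dim\Vc_1(d)\leq m_d$.
  \end{enumerate}
  Each bound is attained for all $n\geq2$ and $d\geq1$.
\end{corollary}
\begin{IEEEproof}
  Parts (a) and (b) follow from Theorem~\ref{t:upper} with $j=1$ and
  $j=\lceil d/2\rceil$. For (c), suppose $\dim\Vc_1>m_d$. By
  Lemma~\ref{l:subfield}(a), both $\cplx(\Vc_1)$ and $\cplx(\Kc\Vc_1)$
  have transcendence degree $n$, so $T$ is algebraic by
  Lemma~\ref{l:algebraic}(a).

  The involution $(z,x_1^2-x_n)$ has $\Vc_\infty=\Vc_1$, so it attains
  (a) by Theorem~\ref{t:sharp}. The map $(z,x_n+x_1^2)$ attains (b).
  The map $(z,x_n+\sin x_1)$ fixes every polynomial in $z$ and
  attains~(c).
\end{IEEEproof}

\begin{remark}\longthmtitle{Retained Fraction}\label{r:fraction}
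  Let $\theta_j=(j+1)/(2j+1)$ and $\theta_\infty=1/2$. Then
  \begin{align}\label{eq:fraction}
    \Big|\frac{h_j(d)}{N_d}-\theta_j\Big|\leq\frac{n}{n+d}.
  \end{align}
  To see this, note that
  $h_j(d)=\sum_im_{d-\lceil i/\theta_j\rceil}$. The numbers
  $\delta_s=m_{d-s}-m_{d-s-1}$, $s\in\{0,\dots,d\}$, are nonnegative
  and add up to $m_d$. Summation by parts gives
  $h_j(d)=\sum_s(\lfloor\theta_js\rfloor+1)\delta_s$ and
  $N_d=\sum_s(s+1)\delta_s$, so $|h_j(d)-\theta_jN_d|\leq m_d$. For
  fixed $n$ and $d\to\infty$, the largest fractions left by successive
  reductions are therefore $2/3,3/5,4/7,\dots$, with limit $1/2$.
\end{remark}

\begin{remark}\longthmtitle{Sampled Flows}
  Let $\varphi_t$ be the flow of a $C^1$ vector field that leaves
  $\Mc$ forward invariant and is not affine on it. If $\varphi_s$ and
  $\varphi_t$ are affine and $0<s<t$, so is
  $\varphi_{t-s}=\varphi_s^{-1}\circ\varphi_t$. If the times with this
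  property had a finite accumulation point, there would thus be
  arbitrarily small ones. The vector field
  $\lim_{t\to0}(\varphi_t(x)-x)/t$ would then be affine. Hence
  $T=\varphi_{\Delta t}$ has no affine iterate, and
  Corollary~\ref{c:gap}(b) applies, for all but countably many
  $\Delta t>0$.
\end{remark}

\begin{remark}\longthmtitle{Implications for EDMD and SSD}
  With informative data, $D(Y)v\in\range(D(X))$ if and only if
  $Dv\in\Vc_1$. For a system that is not affine, the EDMD residual
  therefore satisfies
  \begin{align*}
    \rank\big(D(Y)-D(X)K_f\big)\geq N_d-h_1(d),
  \end{align*}
  however weak the nonlinearity. Under the hypotheses of
  Corollary~\ref{c:gap}(b), at most $h_\infty(d)$ independent
  eigenvectors of $K_f$ represent Koopman eigenfunctions. The gap also
  detects insufficient data. If $T$ is affine, SSD retains all $N_d$
  functions on any full rank data. So, under
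  Assumption~\ref{a:system}, an output of dimension strictly between
  $h_1(d)$ and $N_d$ is never Koopman invariant.
\end{remark}

\section{Extremal Polynomial Systems}\label{sec:extremal}
In this section $T$ is polynomial. The spaces $\Vc_j$ are then defined
by polynomial identities, and we may take $\Mc=\real^n$. Let $e_t$ be
the largest degree of a component of $T^t$, with $e_t=0$ if $T^t$ is
constant. Countably many proper subspaces do not cover $\Pc_1$, so we
can fix $\ell$ of degree one with $\deg\Kc^t\ell=e_t$ for all
$t\in\naturals_0$. Then
\begin{align}\label{eq:additive}
  \deg\Kc^t(\ell g)=e_t+\deg\Kc^tg,\quad\forall g\in\cplx[x].
\end{align}
The next two results show how iterates of high degree restrict the
invariant subspace.

\begin{lemma}\longthmtitle{Effect of One Iterate of High
    Degree}\label{l:high}
  Suppose Assumption~\ref{a:system} holds and $T$ is polynomial. If
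  $k\in\naturals$ and $ke_t>d$, then
  $\dim\Vc_t(d)\leq\sum_{i=0}^{k-1}m_{d-i}$.
\end{lemma}
\begin{IEEEproof}
  After $k$ applications of Lemma~\ref{l:restrict}, it suffices to
  show that $\ell^kg\in\Vc_t(d)$ implies $g=0$.
  By~\eqref{eq:additive}, $ke_t+\deg\Kc^tg\leq d$, which forces
  $\Kc^tg=0$. Thus $\Kc^t(\ell^kg)=0$, and $\Kc^t$ is injective on
  $\Vc_t(d)$.
\end{IEEEproof}

\begin{proposition}\longthmtitle{Descent in the
    Degree}\label{p:descent}
  Suppose Assumption~\ref{a:system} holds, $T$ is polynomial, and
  $\dim\Vc_\infty(d)>m_d$. Let $e=\min_{t\geq1}e_t$. Then,
  \begin{enumerate}
  \item the Jacobian determinant of $T$ is a nonzero constant, $\Kc$
    is injective on $\cplx[x]$, and $e\geq1$;
  \item $(\Vc_\infty(s):\ell)\subseteq\Vc_\infty(s-e)$ for all
    $s\in\naturals_0$;
  \item $\dim\Vc_\infty(d)\leq\sum_{i\geq0}m_{d-ei}$.
  \end{enumerate}
\end{proposition}
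\begin{IEEEproof}
  (a) Lemma~\ref{l:high} with $k=1$ gives $e_t\leq d$ for all $t$, so
  $\Pc_1\subseteq\Vc_\infty(d)$. Since $\Kc$ is bijective on
  $\Vc_\infty(d)$, there is a polynomial map $G$ with $G(T(x))=x$. By
  the chain rule, the Jacobian determinant of $T$ is a nonzero
  constant. Hence $T$ is an open map, and the other claims follow.

  (b) Let $\ell g\in\Vc_\infty(s)$. By~\eqref{eq:additive},
  $\deg\Kc^tg\leq s-e$ for $t\geq1$, that is,
  $\Kc g\in\Vc_\infty(s-e)$. The operator $\Kc$ is injective on
  $\cplx[x]$ and so maps $\Vc_\infty(s-e)$ onto itself. Therefore
  $g\in\Vc_\infty(s-e)$.

  (c) Lemma~\ref{l:restrict} and part (b) give
  \begin{align}\label{eq:descent}
    \dim\Vc_\infty(s)&\leq m_s+\dim(\Vc_\infty(s):\ell)\notag\\
    &\leq m_s+\dim\Vc_\infty(s-e).
  \end{align}
  Sum over the nonnegative values $s=d,d-e,d-2e,\dots$.
\end{IEEEproof}

The map $(z,x_n+x_1^e)$ attains the bound in (c), since it preserves
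the span of the monomials $z^ax_n^i$ with $|a|+ei\leq d$. We now
settle the case of equality in Corollary~\ref{c:gap}(b) for polynomial
maps without affine iterates.

\begin{theorem}\longthmtitle{Characterization of Extremal Polynomial
    Systems}\label{t:extremal}
  Suppose Assumption~\ref{a:system} holds, $d\geq2$, and $T$ is
  polynomial with no affine iterate. Then
  $\dim\Vc_\infty(d)=h_\infty(d)$ if and only if $T$ has the
  form~\eqref{eq:polyflow} in some real linear coordinates.
\end{theorem}
\begin{IEEEproof}
  $(\Leftarrow)$: Linear changes of coordinates preserve $\Pc_d$, so
  this follows from Theorem~\ref{t:sharp}.

  $(\Rightarrow)$: Since $h_\infty(d)>m_d$,
  Proposition~\ref{p:descent} applies, and $e\geq2$. Thus
  \eqref{eq:descent} holds with $2$ in place of $e$. Its sum over
  $s=d,d-2,\dots$ is an equality, so each step is an equality. For
  $0\leq s\leq d$ with $d-s$ even, we obtain
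  \begin{align}\label{eq:equality}
    \dim\Vc_\infty(s)=h_\infty(s),\quad
    \ell\,\Vc_\infty(s-2)\subseteq\Vc_\infty(s).
  \end{align}
  We claim that
  \begin{align}\label{eq:claim}
    \dim\Vc_\infty(1)=n,\qquad e_t=2,\;\forall t\in\naturals.
  \end{align}

  Let $d$ be odd. Taking $s=1$ in~\eqref{eq:equality} gives
  $\dim\Vc_\infty(1)=m_1=n$. This space contains a nonconstant $g$,
  and each $\Kc^tg$ has degree one. Taking $s=3$ gives
  $\ell g\in\Vc_\infty(3)$, so $e_t\leq2$ by~\eqref{eq:additive}.

  Let $d$ be even. Taking $s=2$ gives $\ell\in\Vc_\infty(2)$, so
  $e_t=2$ for $t\geq1$. Hence $\Vc_\infty(2)=\Pc_1\oplus\Qc$, where
  $\Qc$ is a space of quadratic forms. Since
  $\dim\Vc_\infty(2)=m_2+1$, the space $\Qc$ has codimension $n$ among
  all quadratic forms, which we view as symmetric bilinear forms. Fix
  $t\geq1$ and write $T^t(x)=u(x)+Lx+c$. Here $u\neq0$ is homogeneous
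  quadratic, and $L$ is invertible by
  Proposition~\ref{p:descent}(a). For $Q\in\Qc$, the terms of degree
  four and three in $Q\circ T^t$ vanish. So $\Qc$ lies in the kernel
  of the linear map
  \begin{align*}
    \Phi(Q)=\big(Q(u(x),u(x)),\;Q(u(x),Lx)\big),
  \end{align*}
  and $\rank\Phi\leq n$.

  Let $\rho\geq1$ be the dimension of the span of the values of $u$.
  In a suitable basis, $u=(u_1,\dots,u_\rho,0,\dots,0)$, where the
  $u_k$ have strictly decreasing leading monomials for a fixed
  monomial order. Let $l_1,\dots,l_n$ be the components of $Lx$ in
  this basis. The products
  \begin{align*}
    u_1^2,\;u_1u_2,\;\dots,\;u_1u_\rho,\;u_2u_\rho,\;\dots,\;u_\rho^2
  \end{align*}
  have distinct leading monomials, so the first component of $\Phi$
  has rank at least $2\rho-1$. The forms whose leading
  $\rho\times\rho$ block is zero have zero first component, and their
  second components include the independent polynomials $u_1l_k$,
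  $k>\rho$. Consequently,
  \begin{align*}
    n\geq\rank\Phi\geq(2\rho-1)+(n-\rho),
  \end{align*}
  and $\rho=1$. Let the real vector $v_t$ span the values of $u$. Then
  $\ker\Phi=\{Q\mid Q(v_t,\cdot)=0\}$, which has codimension $n$ and
  so equals $\Qc$. The line through $v_t$ is the common kernel of the
  forms in $\Qc$, and therefore does not depend on $t$. The affine
  functions that are constant along this line remain affine under
  every iterate. They form an $n$-dimensional subspace of
  $\Vc_\infty(1)\neq\Pc_1$. This proves~\eqref{eq:claim}.

  The space $\Vc_\infty(1)$ is closed under conjugation, so it has a
  basis consisting of $1$ and real linear forms $z_1,\dots,z_{n-1}$.
  Complete these forms to coordinates $(z,x_n)$. Then
  $T=(Fz+b,g(z,x_n))$ with $\deg g=2$. The Jacobian determinant
  $\det F\cdot\partial g/\partial x_n$ is a nonzero constant. Hence
  $F$ is invertible and $g=\lambda x_n+q(z)$ with $\lambda\neq0$.
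\end{IEEEproof}

\section{Number of Iterations of the SSD
  Algorithm}\label{sec:iterations}
The bound of $N_d$ iterations in~\cite[Theorem~5.1]{HC:22} uses only
that each reduction removes a function. For polynomial dictionaries
and the maps below, the relevant quantity is $m_d$ instead.

\begin{theorem}\longthmtitle{Upper Bound on the Number of
    Reductions}\label{t:iterations}
  Suppose Assumption~\ref{a:system} holds. Then,
  \begin{enumerate}
  \item $J(d)\leq m_d$ if $T$ is transcendental;
  \item $J(d)\leq m_d$ if $T$ is polynomial and $\sup_te_t<\infty$;
  \item $J(d)\leq4(m_d-1)$ for every polynomial $T$.
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  The chain decreases strictly until it stops, and it never loses the
  constants. Hence
  \begin{align}\label{eq:remaining}
    J(d)\leq t+\dim\Vc_t(d)-1,\quad\forall t\in\naturals_0.
  \end{align}

  (a) Combine~\eqref{eq:remaining} for $t=1$ with
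  Corollary~\ref{c:gap}(c).

  (b) We show that each $f\in\Vc_{m_d}(d)$ lies in $\Vc_\infty(d)$.
  Since the $e_t$ are bounded, there is a least $s\geq d$ with
  $f\in\Vc_\infty(s)$. Suppose $s>d$, and set
  \begin{align*}
    U=\Pc_d\cap\Vc_\infty(s),\qquad U'=\Pc_d\cap\Vc_\infty(s-1).
  \end{align*}
  Let $\ell$ be as in~\eqref{eq:additive} and $g\in(U:\ell)$. Then
  $\deg\Kc^tg\leq s-1$ for every $t$. This follows
  from~\eqref{eq:additive} when $e_t\geq1$, and $\Kc^tg$ is constant
  when $e_t=0$. Thus $(U:\ell)\subseteq U'$, and
  Lemma~\ref{l:restrict} gives $\dim(U/U')\leq m_d$.

  The $m_d+1$ functions $f,\Kc f,\dots,\Kc^{m_d}f$ lie in $U$, so they
  are dependent modulo $U'$. For some $p\leq m_d$, the function
  $\Kc^pf$ then belongs to
  \begin{align*}
    E=\Span\{\Kc^if\mid 0\leq i<p\}+\Vc_\infty(s-1).
  \end{align*}
  The space $E$ is invariant and contains $f$. It lies in $\Pc_{s-1}$
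  because $d\leq s-1$. Hence $f\in\Vc_\infty(s-1)$, which contradicts
  the choice of $s$.

  (c) Since $m_d\geq2$, part (b) covers bounded degrees. Assume the
  $e_t$ are unbounded. We use induction on $d$, starting from
  $J(0)=0$. Note that injectivity on $\Pc_d$ implies injectivity in
  all lower degrees. Let $s=\lfloor d/2\rfloor$. Since
  $\ell\notin\Vc_\infty(s)=\Vc_{J(s)}(s)$, there is $t\leq J(s)$ with
  $e_t\geq s+1$. Then $2e_t>d$, and Lemma~\ref{l:high} gives
  \begin{align*}
    \dim\Vc_t(d)\leq m_d+m_{d-1}\leq2m_d-1.
  \end{align*}
  The sequence $(m_k)_{k\geq0}$ is convex with $m_0=1$, so
  $2(m_s-1)\leq m_d-1$. By~\eqref{eq:remaining} and the induction
  hypothesis,
  \begin{align*}
    J(d)\leq4(m_s-1)+2(m_d-1)\leq4(m_d-1),
  \end{align*}
  as claimed.
\end{IEEEproof}

These bounds do not depend on the degree of $T$. The next result shows
that a quadratic map already requires the same order of reductions.

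\begin{proposition}\longthmtitle{A Quadratic System with Slow
    Pruning}\label{p:slow}
  Let $\lambda_2,\dots,\lambda_n$ be reciprocals of distinct primes,
  and consider on $\real^n$ the invertible system
  \begin{align*}
    x_1^+=x_1,\quad
    x_i^+=\lambda_ix_i+(1-\lambda_i)x_1^2,\;\; i\in\{2,\dots,n\}.
  \end{align*}
  Then $J(d)\geq m_{\lceil d/2\rceil}-1$ for all $d\geq1$.
\end{proposition}
\begin{IEEEproof}
  The functions $\phi_i=x_1^2-x_i$ satisfy
  $\Kc\phi_i=\lambda_i\phi_i$. Let $s=\lceil d/2\rceil$ and consider
  \begin{align*}
    f=\sum_{|a|\leq s}c_a\,x_1^{d+1-2|a|}\phi^a,
  \end{align*}
  where $a=(a_2,\dots,a_n)$ takes $m_s\geq2$ values. The polynomial
  $\Kc^tf$ has degree at most $d+1$, and its part of degree $d+1$ is
  $x_1^{d+1}\sum_ac_a(\lambda^a)^t$. The numbers $\lambda^a$ are
  distinct. By solving a Vandermonde system, we can make this sum zero
  for $t\in\{0,\dots,m_s-2\}$ and nonzero for $t=m_s-1$. Then
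  $f\in\Vc_{m_s-2}(d)\setminus\Vc_{m_s-1}(d)$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Time Complexity}
  For fixed $n$, the worst-case number of SSD iterations over
  polynomial maps is $\Theta(d^{n-1})=\Theta(N_d^{1-1/n})$. With
  informative data, the estimate $O(NN_d^3)$
  of~\cite[Remark~5.2]{HC:22} thus becomes $O(NN_d^{3-1/n})$ for the
  same implementation. The gain concerns high degrees, since
  $4m_d<N_d$ exactly when $d>3n$.
\end{remark}

\section{Examples}
We close with two examples. All values are exact and follow from the
results above or from direct substitution.

\begin{example}\longthmtitle{The Polyflow of Haseli and Cort\'es}
  The first example of~\cite{HC:22} is
  \begin{align*}
    x_1^+=1.1\,x_1,\qquad x_2^+=1.2\,x_2+0.1\,x_1^2+0.1.
  \end{align*}
  It has the form~\eqref{eq:polyflow}. The coefficient of $x_1^2$ in
  $x_2\circ T^t$ is $10(1.21^t-1.2^t)$, so no iterate is affine. By
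  Theorem~\ref{t:sharp}, SSD passes through the dimensions in
  Table~\ref{table:h}. For $d=3$, the first reduction leaves
  \begin{align*}
    1,\;x_1,\;x_2,\;x_1^2,\;x_1x_2,\;x_1^3,\;x_2(12x_2+x_1^2),
  \end{align*}
  and the second removes the last function. The dimension six reported
  in~\cite{HC:22} is the largest possible for any continuous planar
  system that satisfies Assumption~\ref{a:system} and for which $T$
  and $T^2$ are not affine.

  \begin{table}[htb]
    \centering
    \renewcommand{\arraystretch}{1.3}
    \caption{Largest possible dimension $h_j(d)$ after $j$ reductions,
      for $n=2$.}\label{table:h}
    \begin{tabular}{|c|c|c|c|c|c|}
      \hline
      & $j=0$ & $j=1$ & $j=2$ & $j=3$ & $j\geq4$\\ \hline
      $d=3$ & 10 & 7 & 6 & 6 & 6\\ \hline
      $d=5$ & 21 & 14 & 13 & 12 & 12\\ \hline
      $d=7$ & 36 & 24 & 22 & 21 & 20\\ \hline
    \end{tabular}
  \end{table}
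\end{example}

\begin{example}\longthmtitle{Role of the Hypotheses}
  The gap fails without injectivity. For $T(z,x_n)=(z,x_1^2)$, the
  operator annihilates all multiples of $x_n-x_1^2$, so
  $\dim\Vc_\infty(d)\geq N_{d-2}$. It also fails without continuity.
  If $T$ moves one point $p$ and fixes all others, the polynomials
  with $f(T(p))=f(p)$ form an invariant subspace of codimension one.
  Finally, Theorem~\ref{t:extremal} needs $T$ to be polynomial. The
  fold $T(z,x_n)=(z,|x_n|)$ satisfies Assumption~\ref{a:system}, has
  no affine iterate, and fixes the $h_\infty(d)$ monomials that are
  even in $x_n$.
\end{example}

\section{Conclusions}
We have found the exact maximum number of monomial dictionary
functions that SSD retains after $j$ reductions, for nondegenerate
continuous systems whose first $j$ iterates are not affine and for
informative data. In fixed dimension and high degree, any nonlinearity
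costs asymptotically at least a third of the dictionary, and at least
half if no iterate is affine. We have also identified the polynomial
systems that attain the second bound and the worst-case order of the
number of iterations on polynomial systems. The results concern exact
invariance only. The extremal systems that are not polynomial, the
number of iterations for algebraic maps that are not polynomial, and
the analogous bounds for tensor-product and trigonometric dictionaries
remain open.

\appendix

This appendix collects three facts about spaces of polynomials. They
are elementary forms of classical arguments on linear systems of
hypersurfaces.

\begin{lemma}\longthmtitle{Restriction to a
    Hyperplane}\label{l:restrict}
  If $U\subseteq\Pc_d$ is a subspace and $\deg\ell=1$, then
  $\dim U\leq m_d+\dim(U:\ell)$.
\end{lemma}
\begin{IEEEproof}
  Restriction to $\{\ell=0\}\subset\cplx^n$ maps $U$ into a space of
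  dimension $m_d$. Its kernel is $\ell\cdot(U:\ell)$.
\end{IEEEproof}

\begin{lemma}\longthmtitle{Spaces Generating a Proper
    Subfield}\label{l:subfield}
  Let $U\subseteq\Pc_d$ be a subspace.
  \begin{enumerate}
  \item If $\cplx(U)$ has transcendence degree less than $n$, then
    $\dim U\leq m_d$;
  \item If $\cplx(U)\neq\cplx(x)$, then $\dim U\leq h_\infty(d)$.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  We may assume $U\neq\{0\}$. Let $f_0,\dots,f_k$ be a basis of $U$
  and define $\psi=(f_1/f_0,\dots,f_k/f_0)$ on
  $\Omega=\{x\in\cplx^n\mid f_0(x)\neq0\}$. For $f\in U$, the quotient
  $f/f_0$ is an affine function of $\psi$. Hence, if $f$ vanishes at a
  point of $\Omega$, it vanishes on the fiber of $\psi$ through that
  point.

  (a) By the Jacobian criterion, the maximal rank of $\psi$ is less
  than $n$. Choose a point $p$ of maximal rank and a hyperplane
  $H=\{\ell=0\}$ through $p$ transverse to the kernel of the
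  derivative of $\psi$ at $p$. By the constant rank theorem, the fiber
  through any point near $p$ meets $H$. An element of $U$ that
  vanishes on $H$ therefore vanishes near $p$, and is zero. Thus
  $(U:\ell)=\{0\}$, and Lemma~\ref{l:restrict} applies.

  (b) We use induction on $d$, the case $d<0$ being trivial. By (a),
  we may assume that $\cplx(x)$ is a finite extension of $\cplx(U)$,
  of degree at least two. In characteristic zero, this degree is the
  number of preimages of a general point of the image of $\psi$, and
  $\psi$ is a local isomorphism onto the smooth part of the image
  variety at each of them~\cite[Propositions~7.16 and~14.4]{JH:92}. So
  there are distinct points $p,p'\in\Omega$ and a biholomorphism
  $\iota$ between neighborhoods of them with $\iota(p)=p'$ and
  $\psi\circ\iota=\psi$.

  Choose $\ell$ of degree one with $\ell(p)=0\neq\ell(p')$. Let
  $\Gamma$ be the image under $\iota$ of a neighborhood of $p$ in
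  $\{\ell=0\}$, small enough that $\ell$ has no zero on $\Gamma$. If
  $g\in(U:\ell)$, then $\ell g$ vanishes on $\Gamma$, and so does $g$.
  The complex manifold $\Gamma$ has dimension $n-1$, whereas
  polynomials without a common factor have a common zero set of
  dimension at most $n-2$. Hence $(U:\ell)=aU'$ for a nonconstant
  polynomial $a$ and a subspace $U'\subseteq\Pc_{d-2}$, possibly zero.
  Since $\cplx(U')\subseteq\cplx(U)$, the induction hypothesis and
  Lemma~\ref{l:restrict} give
  $\dim U\leq m_d+h_\infty(d-2)=h_\infty(d)$.
\end{IEEEproof}

\begin{lemma}\longthmtitle{Division Lowers the Degree in Other
    Coordinates}\label{l:drop}
  Let $U\subseteq\Pc_d$ be a subspace and $\sigma$ an automorphism of
  $\cplx(x)$ with $\sigma(U)\preceq s$. Every $\ell\in\Pc_1$ outside a
  finite union of proper subspaces has degree one and satisfies
  \begin{align*}
    \sigma(U:\ell)\preceq s-\deg\sigma.
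  \end{align*}
\end{lemma}
\begin{IEEEproof}
  The case $d\leq0$ is trivial. Write $\sigma$ as
  in~\eqref{eq:sigma}, and take nonzero polynomials $r_1,r_2$ such
  that $r=r_1/r_2$ satisfies $r\sigma(U)\subseteq\Pc_s$. For
  $\ell=c_0+\sum_{i=1}^nc_ix_i$, we have $\sigma(\ell)=a/a_0$ with
  $a=\sum_{i=0}^nc_ia_i$. The $a_i$ have no common factor, so a given
  irreducible polynomial divides $a$ only for $c$ in a proper
  subspace. Outside finitely many proper subspaces, therefore,
  $\deg\ell=1$, $\deg a=\deg\sigma$, and $a$ is coprime to $a_0r_2$.

  Let $g\in(U:\ell)$ and $w=r\sigma(\ell g)\in\Pc_s$. Then
  \begin{align*}
    r_2\,a_0^d\,w=a\,r_1\,\big(a_0^{d-1}\sigma(g)\big),
  \end{align*}
  and the last factor is a polynomial because $\deg g\leq d-1$. Hence
  $a$ divides $w$, and $(r/a_0)\,\sigma(g)=w/a\in\Pc_{s-\deg\sigma}$.
  The multiplier $r/a_0$ does not depend on $g$, which proves the
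  claim.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{BOK:31} B.~O. Koopman, ``Hamiltonian systems and
  transformation in Hilbert space,'' \emph{Proc. Natl. Acad. Sci.},
  vol.~17, no.~5, pp. 315--318, 1931.

\bibitem{WKR:15} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley,
  ``A data-driven approximation of the Koopman operator: Extending
  dynamic mode decomposition,'' \emph{J. Nonlinear Sci.}, vol.~25,
  no.~6, pp. 1307--1346, 2015.

\bibitem{HC:22} M.~Haseli and J.~Cort\'es, ``Learning Koopman
  eigenfunctions and invariant subspaces from data: Symmetric Subspace
  Decomposition,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~7,
  pp. 3442--3457, 2022, arXiv:1909.01419.

\bibitem{HC:23} M.~Haseli and J.~Cort\'es, ``Generalizing dynamic mode
  decomposition: Balancing accuracy and expressiveness in Koopman
  approximations,'' \emph{Automatica}, vol.~153, 2023,
  arXiv:2108.03712.

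\bibitem{SC:26} D.~Shah and J.~Cort\'es, ``Subspace pruning via
  principal vectors for accurate Koopman-based approximations,''
  arXiv:2605.13135, 2026.

\bibitem{CBLBC:26} G.~Conradie, N.~Boull\'e, J.-C. Loiseau, S.~L.
  Brunton, and M.~J. Colbrook, ``Trustworthy Koopman operator
  learning: Invariance diagnostics and error bounds,''
  arXiv:2603.15091, 2026.

\bibitem{HLCL:26} H.~Hong, Q.~Li, M.~J. Colbrook, and H.~Lyu,
  ``Finding Koopman invariant subspaces via personalized PageRank,''
  arXiv:2605.24666, 2026.

\bibitem{BBPK:16} S.~L. Brunton, B.~W. Brunton, J.~L. Proctor, and
  J.~N. Kutz, ``Koopman invariant subspaces and finite linear
  representations of nonlinear dynamical systems for control,''
  \emph{PLOS ONE}, vol.~11, no.~2, e0150171, 2016.

\bibitem{JT:19} R.~M. Jungers and P.~Tabuada, ``Non-local
  linearization of nonlinear differential equations via polyflows,''
  in \emph{American Control Conference}, 2019.

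\bibitem{FM:07} J.-P. Furter and S.~Maubach, ``Locally finite
  polynomial endomorphisms,'' \emph{J. Pure Appl. Algebra}, vol.~211,
  no.~2, pp. 445--458, 2007.

\bibitem{LOS:25} Z.~Liu, N.~Ozay, and E.~D. Sontag, ``Properties of
  immersions for systems with multiple limit sets with implications to
  learning Koopman embeddings,'' \emph{Automatica}, vol.~176, 2025.

\bibitem{HW:26} J.~Heeg and K.~Worthmann, ``Limitations of LTI Koopman
  modeling for nonlinear control systems,'' arXiv:2604.25290, 2026.

\bibitem{CU:18} C.~Urech, ``Remarks on the degree growth of birational
  transformations,'' \emph{Math. Res. Lett.}, vol.~25, 2018,
  arXiv:1606.04822.

\bibitem{CX:20} S.~Cantat and J.~Xie, ``On degrees of birational
  mappings,'' \emph{Math. Res. Lett.}, vol.~27, 2020,
  arXiv:1802.08470.

\bibitem{JH:81} J.~Harris, ``A bound on the geometric genus of
  projective varieties,'' \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.},
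  vol.~8, no.~1, pp. 35--68, 1981.

\bibitem{JH:92} J.~Harris, \emph{Algebraic Geometry: A First Course}.
  Springer, 1992.

\end{thebibliography}

\end{document}
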